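# Moderate noise on a limit cycle oscillator: Universality under Hölder-small changes of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive noise of moderate strength can stop a limit cycle oscillator, reverse it, or turn it into a switch. We ask what else it can do. Fix a smooth dissipative vector field of polynomial growth in dimension $n\ge2$, a bounded region free of equilibria, a nonzero constant noise matrix, and a compact interval of positive noise strengths $\sigma$. Prescribe any smooth family of diffusions, indexed by $\sigma$, that differs from the noisy system only on a compact part of the region. We prove that, after a single smooth change of variables in the vector field, additive noise reproduces this family in law to any accuracy, for all $\sigma$ in the interval at once. The change of variables can be arbitrarily close to the identity in every Hölder norm of exponent less than one, and this fails at exponent one. In particular, a planar oscillator whose cycle attracts all points but one can be made to approximate any smooth nondegenerate phase model, even if only one variable is noisy. Lastly, we show that the mean frequencies of polynomial oscillators approximate every continuous function of $\sigma$ on the interval.

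---

A rhythm that survives small disturbances is usually modeled by a stable limit cycle [1]. Under weak noise such a system is described by a single phase, whose drift and diffusivity can be computed from the vector field near the cycle [2–4]. In this regime noise blurs the oscillation and shifts its frequency slightly, and the deterministic dynamics remains a reliable guide.

Newby and Schwemmer [5] showed that moderate noise is different. They gave planar oscillators that additive white noise brings to a halt, turns backward, or converts into a two-state switch, and they observed that the switching is hard to anticipate from the noiseless system. The switching was analyzed further in [6], and the effect of noise on the frequency in [7]. These studies raise a general question. Which behaviors can moderate noise produce, how can they follow one another as its strength grows, and which of them does the deterministic dynamics rule out? In this Letter we show that, away from equilibria and over a compact range of positive noise strengths, every smooth family of diffusions can be approximated. This holds within the smooth conjugacy class of the given system, using only conjugacies that move points arbitrarily little.

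Several ingredients are known. A periodic potential lowers the effective diffusivity [8], a shear flow raises it [9], and a rugged potential can create noise-dependent effective forces [10]. Brownian ratchets can be designed to reverse their current several times [11,12]. The closest general result known to us is that of Camar-Eddine and Seppecher [13], who identified all limits of symmetric diffusion energies with variable conductivity in three dimensions. Here the noise is constant, one drift must serve for all noise strengths, and that drift must generate a prescribed flow up to conjugacy. We use standard two-scale expansions [14] and perturbed test functions [15]. The idea of combining corrugations with a decomposition into elementary terms comes from Nash's work on isometric embeddings [16].

We first state the general theorem. We then prove it in three steps, which produce an arbitrary drift, an arbitrary dependence of the drift on $\sigma$, and an arbitrary diffusion matrix. Finally, we apply it to phase models and to polynomial oscillators.

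Consider the stochastic system
$$
dX=F(X)\,dt+\sigma\Gamma\,dB,\qquad X\in\mathbb R^n,\quad n\ge2, \tag{1}
$$
where $B$ is a standard Brownian motion and $\Gamma\neq0$ is a constant matrix of any rank. The noise strength ranges over $\Sigma=[\sigma_-,\sigma_+]$, with $0<\sigma_-<\sigma_+<\infty$. We assume that $F$ is smooth, grows at most polynomially, and is dissipative:
$$
x\cdot HF(x)\le C_0-c_0|x|^2
$$
for some positive definite $H$ and $c_0>0$. The Stuart–Landau and FitzHugh–Nagumo oscillators of [5] satisfy these assumptions.

For a strongly attracting cycle, phase reduction replaces (1) by an Ito equation of the form $d\theta=(1+\sigma^2k(\theta))\,dt+\sigma\,l(\theta)\,dB$. If $l$ does not vanish, the stationary current has the sign of $\oint(\sigma^{-2}+k)\,l^{-2}\,d\theta$. This description therefore allows at most one reversal as $\sigma$ increases. We will see that the full equation has no such limitation.

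Fix a bounded open set $U$ on which $F\ne0$, for example a neighborhood of the cycle. Call a smooth diffeomorphism $h$ of $\mathbb R^n$ *admissible* if it is the identity outside a compact subset of $U$. We change variables in the deterministic system and then add the same noise as before:
$$
dX=F^h(X)\,dt+\sigma\Gamma\,dB,\qquad F^h=(Dh\,F)\circ h^{-1}. \tag{2}
$$
The flows of $F$ and $F^h$ are smoothly conjugate. Their cycles have the same periods and Floquet multipliers, and every orbit of one stays within $\sup|h-\mathrm{id}|$ of an orbit of the other for all time.

Let $a_0=\sigma^2\Gamma\Gamma^T/2$. A *model* is a pair $M=(a,b)$ of smooth functions of $(x,\sigma)\in\mathbb R^n\times\Sigma$, where $a$ is a symmetric positive semidefinite matrix and $b$ is a vector. We require that $(a,b)=(a_0,F)$ for $x$ outside a compact subset of $U$. For each $\sigma$, the operator
$$
L=a:\nabla^2+b\cdot\nabla
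$$
generates a unique diffusion, because $a$ has a locally Lipschitz square root [17, Theorem 5.2.3] and dissipativity prevents explosion. Equation (2) is the model $(a_0,F^h)$.

To measure rotation we use one-forms. A *test form* is a smooth one-form $\alpha=\sum_i\alpha_i(x,\sigma)\,dx_i$ that is closed on $U$ and whose coefficients and first derivatives grow at most polynomially. Here and below, $d$ and $\nabla$ act on $x$ only. Put
$$
\mathcal I\alpha=b\cdot\alpha+\sum_{i,j}a_{ij}\,\partial_i\alpha_j,
$$
so that $\mathcal I(df)=Lf$. For a stationary solution with law $\mu$, the mean of the Stratonovich integral $\int_0^1\alpha\circ dX$ is $\int\mathcal I\alpha\,d\mu$. We call this number the *circulation* of $\alpha$. If $\alpha$ is the differential of a polar angle, smoothed near its center, the circulation is the mean frequency.

**Theorem.** *Let $M$ be any model and $\alpha$ any test form. There are admissible diffeomorphisms $h_m$, independent of $\sigma$, with the following properties.*

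1. *Both $h_m-\mathrm{id}$ and $h_m^{-1}-\mathrm{id}$ tend to zero in $C^{0,\gamma}$ for every $\gamma<1$.*
2. *Let $\sigma_m\to\sigma$ in $\Sigma$ and $x_m\to x$. The solution of (2) with $h=h_m$, noise strength $\sigma_m$ and initial point $x_m$ converges in law, in $C([0,\infty),\mathbb R^n)$, to the diffusion of $M$ at $\sigma$ started from $x$.*
3. *Suppose also that $M$ has a unique stationary law $\mu$ at $\sigma$. Then any stationary laws $\mu_m$ of these equations converge weakly to $\mu$, and the circulations of $\alpha$ converge to its circulation for $M$.*

Since $\sigma_m$ is arbitrary, the approximation is uniform on $\Sigma$. The matrix $a$ may vanish on any compact part of $U$. There the noisy system follows a prescribed family of ordinary differential equations over finite times, with $\sigma$ as the bifurcation parameter.

Three of the restrictions cannot be removed.

- *The exponent $\gamma=1$ is excluded.* If the $h_m$ have bounded Lipschitz constants, the drifts $F^{h_m}$ are locally uniformly bounded. Every limit then has quadratic variation $\sigma^2\Gamma\Gamma^Tt$, so only $a=a_0$ can occur. If $h_m\to\mathrm{id}$ in $C^1$, the only limit is (1).
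- *The interval $\Sigma$ cannot extend to zero.* For fixed $h$, the limit $\sigma\to0$ returns the flow of $F^h$.
- *The dimension must be at least two.* On a line, $F^h$ has the sign of $F$ throughout an interval $U$, and no limit can drift the other way.

We now turn to the proof. After a linear change of coordinates we may assume that
$$
a_0=DP,\qquad D=\sigma^2/2,\qquad P=\mathrm{diag}(1,\dots,1,0,\dots,0),\quad P_{11}=1 .
$$
Thus $\xi\cdot a_0\xi>0$ whenever $\xi\cdot e_1\neq0$.

We need a notion of approximation that can be iterated. A set $\mathcal R$ of models *approximates* $M$ if the following holds for every finite list of test forms and every $\varepsilon>0$. There is a model $M'\in\mathcal R$ such that each form $\alpha$ in the list has a smooth *corrector* $\varphi(x,\sigma)$, compactly supported in $U$, with
$$
|\varphi|<\varepsilon,\qquad |\mathcal I'(\alpha+d\varphi)-\mathcal I\alpha|<\varepsilon\qquad\text{on }\mathbb R^n\times\Sigma. \tag{3}
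$$
Here $\mathcal I'$ belongs to $M'$. Because $\alpha+d\varphi$ is again a test form, this notion is transitive: if $\mathcal R'$ approximates $M$ and $\mathcal R$ approximates every member of $\mathcal R'$, then $\mathcal R$ approximates $M$. Also, a sequence of models whose coefficients converge uniformly to those of $M$ approximates $M$, with $\varphi=0$.

For $m\ge2$, let $\mathcal R_m$ consist of the models $(a_0,F^h)$ for which $h$ is admissible and both $h-\mathrm{id}$ and $h^{-1}-\mathrm{id}$ have $C^{0,1-1/m}$ norm less than $1/m$. Call a model *attainable* if every $\mathcal R_m$ approximates it. By transitivity, a model approximated by attainable models is attainable.

**Lemma 1.** *The Theorem holds for every attainable model.*

*Proof.* Let $W=x\cdot Hx$. List countably many test forms: the given $\alpha$, the forms $d(W^q)$ for $q=1,2,\dots$, and the forms $df$ for $f$ in a countable dense subset of $C_c^\infty(\mathbb R^n)$. Choose $M_m\in\mathcal R_m$ satisfying (3) for the first $m$ forms with $\varepsilon=1/m$. Property 1 is immediate. Let $L_m$ and $\mathcal I_m$ be the operators of $M_m$ at $\sigma_m$.

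Dissipativity gives $LW^q\le C_q-c_qW^q$ with $c_q>0$, uniformly on $\Sigma$. Hence, for each $q$ and all large $m$, there is a corrector $\varphi$ with $|\varphi|\le1$ and
$$
L_m(W^q+\varphi)\le C_q+1-c_qW^q. \tag{4}
$$
By Ito's formula and stopping, (4) with $q=1$ gives compact containment: on each bounded time interval, the processes stay in a fixed large ball with probability close to one, uniformly in $m$. It also follows from (4) that stationary laws exist and satisfy $\int W^q\,d\mu_m\le(C_q+1)/c_q$.

By density and a diagonal choice, every $f\in C_c^\infty$ admits $f_m\in C_c^\infty$ such that $f_m\to f$ and $L_mf_m\to Lf$ uniformly. The perturbed test function theorem states that this convergence, together with compact containment and uniqueness for the limiting martingale problem, implies convergence in law [15, Theorems 3.9.1, 3.9.4 and 4.8.10]. This proves property 2.

Property 2 shows that the transition semigroups, applied to a bounded continuous function, converge locally uniformly. The laws $\mu_m$ are tight, so each of their limit points is stationary for $M$ and must equal $\mu$. Finally, let $\varphi_m$ be the corrector of $\alpha$. Since $\int L_m\varphi_m\,d\mu_m=0$,
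$$
\int\mathcal I_m\alpha\,d\mu_m=\int\mathcal I_m(\alpha+d\varphi_m)\,d\mu_m=\int\mathcal I\alpha\,d\mu_m+O(1/m).
$$
The moment bounds allow us to pass to the limit on the right. ∎

It remains to show that every model is attainable. The basic tool is a *laminate*, a drift that oscillates rapidly in one direction. We introduce a $2\pi$-periodic fast variable $s$, write a prime for $\partial_s$, and write $\langle\cdot\rangle$ for the mean over $s$. Given a periodic function $V$, we put $\langle k\rangle_V=\langle ke^{-V}\rangle/\langle e^{-V}\rangle$. Our convention for tensor products is $(p\otimes q)y=(q\cdot y)\,p$.

**Lemma 2.** *Let $a$ be the matrix of a model, and let $\xi$ be a constant vector with $A=\xi\cdot a\xi>0$. Let the scalar $V$ and the vectors $u,g$ be smooth functions of $(x,\sigma,s)$, periodic in $s$, with $g=F$ outside a compact subset of $U$. Suppose that, outside a compact set $K\subset U$, both $V$ and $u$ vanish and $g$ is independent of $s$. Assume*
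$$
\xi\cdot u=-AV',\qquad\langle u\rangle_V=0 .
$$
*Put $\mathcal L=A(\partial_s^2-V'\partial_s)$, and let $\chi$ be the periodic solution of $\mathcal L\chi=-u$ with $\langle\chi\rangle=0$. As $\delta\to0$, the models with matrix $a$ and drift*
$$
b_\delta=\big(\delta^{-1}u+g\big)\big|_{s=\xi\cdot x/\delta}
$$
*approximate the model*
$$
\bar a=\big\langle(I+\chi'\otimes\xi)\,a\,(I+\chi'\otimes\xi)^T\big\rangle_V,\qquad
\bar b=\big\langle(I+\chi'\otimes\xi)\,g\big\rangle_V+r, \tag{5}
$$
*where $r=\langle(2a\xi\cdot\nabla\partial_s+u\cdot\nabla)\chi\rangle_V$ does not depend on $g$.*

*The conclusion is unchanged if a smooth $O(\delta)$ term supported in $K$ is added to $b_\delta$. Finitely many laminates with disjoint sets $K$ can be inserted at once.*

*Proof.* The equation $\mathcal L\psi=k$ has a periodic solution exactly when $\langle k\rangle_V=0$. The solution of mean zero depends smoothly on $(x,\sigma)$. For a test form $\alpha$, put
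$$
E=a:\nabla\alpha+g\cdot\alpha+\big[2a\xi\cdot\nabla\partial_s+u\cdot\nabla+(\xi\cdot g)\partial_s\big](\chi\cdot\alpha).
$$
Let $\psi$ be the mean-zero solution of $\mathcal L\psi=\langle E\rangle_V-E$, and take
$$
\varphi=\big(\delta\,\chi\cdot\alpha+\delta^2\psi\big)\big|_{s=\xi\cdot x/\delta}.
$$
This corrector is $O(\delta)$, has bounded gradient, and vanishes outside $K$. By the chain rule, the operator $\mathcal I_\delta$ of $(a,b_\delta)$ satisfies
$$
\mathcal I_\delta(\alpha+d\varphi)=\delta^{-1}(u+\mathcal L\chi)\cdot\alpha+E+\mathcal L\psi+O(\delta)=\langle E\rangle_V+O(\delta),
$$
uniformly in $(x,\sigma)$.

In $\langle E\rangle_V$, the coefficient of $\alpha$ is $\bar b$, and the coefficient of $\partial_i\alpha_j$ is
$$
a_{ij}+\langle2(a\xi)_i\chi_j'+u_i\chi_j\rangle_V .
$$
Only the symmetric part matters, because $\alpha$ is closed on $U$. The identity $\langle\mathcal L(\chi_i\chi_j)\rangle_V=0$ gives $\langle u_i\chi_j+u_j\chi_i\rangle_V=2A\langle\chi_i'\chi_j'\rangle_V$, so the symmetric part is $\bar a$. This proves (3). The last two assertions hold because $\nabla\varphi$ is bounded and $\varphi$ is supported in $K$. ∎

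We use three special cases. Write $N=\langle I+\chi'\otimes\xi\rangle_V$.

*Averaging.* If $V=0$ and $u=0$, then $(\bar a,\bar b)=(a,\langle g\rangle)$.

*Barriers.* If $u=-V'a\xi$, then $\chi=\eta\,a\xi/A$, where $1+\eta'=e^V/\langle e^V\rangle$. Put $\kappa=1/(\langle e^V\rangle\langle e^{-V}\rangle)$. Then $\langle1+\eta'\rangle_V=\langle(1+\eta')^2\rangle_V=\kappa$, so
$$
\bar a=a-(1-\kappa)\frac{a\xi\otimes a\xi}{A},\qquad N=I-(1-\kappa)\frac{a\xi\otimes\xi}{A},\qquad\det N=\kappa>0. \tag{6}
$$

*Shear.* Let $V=0$ and $u=c(x,\sigma)\sqrt{2A}\,\cos s\;w$, where $w$ is a constant vector orthogonal to $\xi$. Then $\chi=u/A$, and
$$
\bar a=a+c^2\,w\otimes w,\qquad N=I. \tag{7}
$$

The first step is the only one that involves the conjugacy. A corrugation leaves the transit times of deterministic orbits almost unchanged. Noise, however, samples the corrugated field according to volume, and the volume average can point in a different direction.

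**Lemma 3.** *Every model $(a_0,G)$ with $G$ independent of $\sigma$ is attainable.*

*Proof.* We first write
$$
G=F+\sum_l c_l^2\,w_l \tag{8}
$$
as a finite sum. Here $c_l\ge0$ belongs to $C_c^\infty(U)$, the $w_l$ are constant vectors, and there are constant vectors $\xi_l$ with
$$
\xi_l\cdot w_l=1,\qquad\xi_l\cdot e_1\ne0,\qquad\xi_l\cdot F>0\ \text{ on }\operatorname{supp}c_l. \tag{9}
$$

To obtain (8), fix $x_0\in U$. Since $n\ge2$ and $F(x_0)\ne0$, there is a basis with no vector parallel to $F(x_0)$. For each basis vector, and for its negative, the conditions in (9) can be met on a small ball around $x_0$. A partition of unity expresses $G-F$ as a finite sum of terms $\phi\,w$, with $\phi$ supported in such a ball and $w$ in the corresponding basis. Let $\zeta\ge0$ be a cutoff in that ball equal to one on $\operatorname{supp}\phi$, and let $\Lambda^2>\max|\phi|$ with $\Lambda>0$. Then
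$$
\phi\,w=c_+^2\,w+c_-^2\,(-w),\qquad c_\pm=\tfrac12(\Lambda\zeta\pm\phi/\Lambda)\ge0 .
$$

Next we separate the supports. Choose smooth periodic functions $\lambda_l(s)\ge0$ with disjoint supports and $\langle\lambda_l^2\rangle=1$. By the averaging case of Lemma 2 with $\xi=e_1$, the drifts
$$
F+\sum_l\big[\lambda_l(x_1/\delta)\,c_l(x)\big]^2w_l
$$
approximate $G$. For fixed $\delta$, the functions in brackets have disjoint supports and still satisfy (9). We may therefore assume that the $c_l$ in (8) have disjoint supports.

Consider one term and drop its index. Let $\beta=c\,(\xi\cdot F)^{-1/2}$, extended by zero outside $\operatorname{supp}c$. Choose a smooth periodic function $\rho$ such that
$$
\langle\rho\rangle=0,\qquad\langle\rho^2\rangle=1,\qquad1+\beta\rho\ge\tfrac12 .
$$
A sufficiently narrow bump, with its mean removed and then normalized, has these properties. Let $z(x,s)$ be the periodic vector of mean zero with $z'=\beta\rho\,w$, and define
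$$
h(x)=x+\delta\,z(x,\xi\cdot x/\delta).
$$
Then
$$
Dh=I+z'\otimes\xi+O(\delta),\qquad\det Dh=1+\beta\rho+O(\delta).
$$
For small $\delta$, the map $h$ is a local diffeomorphism equal to the identity outside $\operatorname{supp}c$. It is proper, and hence a diffeomorphism of $\mathbb R^n$. Both $h$ and $h^{-1}$ have Lipschitz constants bounded independently of $\delta$, and both move points by $O(\delta)$. Their distance from the identity in $C^{0,\gamma}$ is therefore $O(\delta^{1-\gamma})$.

To compute $F^h$, let $y=h(x)$, $s=\xi\cdot x/\delta$ and $t=\xi\cdot y/\delta$. Then $t=s+\xi\cdot z(x,s)$. For each $x$, this relation defines a diffeomorphism of the circle, with smooth inverse $s=S(x,t)$. Since $x=y+O(\delta)$,
$$
F^h(y)=g(y,\xi\cdot y/\delta)+O(\delta),\qquad g(y,t)=F(y)+(\xi\cdot F(y))\,z'(y,S(y,t)).
$$
The error is supported in $\operatorname{supp}c$. We average over $t$, using $dt=(1+\beta\rho)\,ds$:
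$$
\langle g\rangle=F+(\xi\cdot F)\,\big\langle\beta\rho\,(1+\beta\rho)\big\rangle\,w=F+c^2w .
$$

Now compose the diffeomorphisms for the different $l$, which have disjoint supports. For each $m$, the resulting model belongs to $\mathcal R_m$ once $\delta$ is small. Lemma 2 applies because $\xi_l\cdot a_0\xi_l>0$, and it shows that these models approximate $(a_0,G)$. ∎

The second step makes a fixed drift respond to the noise strength. We cut shallow grooves and let the velocity along them vary with height. Different heights are occupied with Boltzmann weights, so the mean velocity is a normalized Laplace transform in $1/D$. Such transforms can approximate any continuous function.

**Lemma 4.** *Every model $(a_0,b)$ is attainable.*

*Proof.* Let $w$ be a constant vector not parallel to $e_1$, and let $\phi(x,\sigma)$ be smooth and compactly supported in $U$. We claim that, for any model drift $b$, the model $(a_0,b+\phi w)$ is approximated by models $(a_0,b+G_1)$ with $G_1$ independent of $\sigma$.

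Choose $\xi\perp w$ with $\xi\cdot e_1\neq0$. Let $\zeta\in C_c^\infty(U)$ equal one on the supports of all the functions $\phi(\cdot,\sigma)$. For $\varepsilon>0$, apply the barrier case of Lemma 2 with
$$
V=\frac{\varepsilon\,\zeta(x)\cos s}{D},\qquad u=\varepsilon\,\zeta(x)\sin s\;P\xi,\qquad g=b+k(x,s)\,w,
$$
where $k$ is supported in $\{\zeta=1\}$. Both $u$ and $k$ are independent of $\sigma$, so $b_\delta-b$ is independent of $\sigma$. Since $\xi\cdot w=0$, equations (5) and (6) give
$$
\bar a=a_0+O(\varepsilon),\qquad\bar b=Nb+r+\langle k\rangle_V\,w=b+\langle k\rangle_V\,w+O(\varepsilon). \tag{10}
$$
The errors do not depend on $k$.

Fix $\varepsilon$. As $k$ ranges over the smooth periodic functions of $s$, the functions
$$
\sigma\longmapsto\frac{\langle k\,e^{-\varepsilon\cos s/D}\rangle}{Z(\sigma)},\qquad Z(\sigma)=\langle e^{-\varepsilon\cos s/D}\rangle, \tag{11}
$$
form a dense subspace of $C(\Sigma)$. Indeed, suppose that a finite signed measure $\nu$ on $\Sigma$ annihilates all of them. Then
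$$
\int e^{-\varepsilon y/D}\,Z^{-1}\,d\nu=0\qquad\text{for all }y\in[-1,1].
$$
Differentiating at $y=0$ shows that $Z^{-1}\nu$ annihilates every polynomial in $1/D$. Hence $\nu=0$, and density follows from the Hahn–Banach theorem.

A partition of unity in $\sigma$ approximates $\phi$ uniformly by finite sums $\sum_j\phi(x,\sigma_j)\,\vartheta_j(\sigma)$. Approximate each $\vartheta_j$ by a function of the form (11), with profile $k_j$, and put $k(x,s)=\sum_j\phi(x,\sigma_j)\,k_j(s)$. In this way we can arrange that $|\langle k\rangle_V-\phi|<\varepsilon$. By (10), the models $(\bar a,\bar b)$ converge uniformly to $(a_0,b+\phi w)$ as $\varepsilon\to0$. The claim follows by transitivity.

Finally, expand the given drift as $F+\sum_{i=1}^n\phi_i(x,\sigma)\,w_i$ in the basis $e_1+e_2,e_2,\dots,e_n$. No vector of this basis is parallel to $e_1$. The claim replaces the $n$ terms, one at a time, by fields independent of $\sigma$, and Lemma 3 completes the proof. ∎

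We are now free to use drifts that depend on $\sigma$. In the last step, barriers remove almost all of the original diffusion, and shear builds up the desired one.

**Lemma 5.** *Every model is attainable.*

*Proof.* Call a matrix field $a$ *good* if every model with matrix $a$ is attainable. By Lemma 4, $a_0$ is good.

If $a$ is good, then so are the matrices $\bar a$ in (6) and (7). Indeed, given any model drift $\bar b$, take $g=N^{-1}(\bar b-r)$, which is independent of $s$. By Lemma 2, the attainable models $(a,b_\delta)$ approximate $(\bar a,\bar b)$. A model matrix that is a uniform limit of good matrices is also good.

Now let $a$ be the matrix of any model, with $a=a_0$ outside a compact set $K\subset U$. Let $\zeta\in C_c^\infty(U)$ equal one on $K$, and take $V=\Lambda\zeta(x)\cos s$. The corresponding function $\kappa(x)\in(0,1]$ equals one outside $\operatorname{supp}\zeta$. For large $\Lambda$ it is at most $\varepsilon$ on $K$. Apply (6) with $\xi=e_i$, successively for each $i$ with $P_{ii}=1$. Each application multiplies one diagonal entry by $\kappa$, so $\kappa a_0$ is good. Moreover,
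$$
a=\kappa a_0+(1-\kappa)\,a+\kappa\,(a-a_0),
$$
and the last term is $O(\varepsilon)$ everywhere.

The matrix $(1-\kappa)a$ is positive semidefinite and compactly supported in $U$. It can be approximated uniformly by finite sums
$$
\sum_lc_l(x,\sigma)^2\,w_l\otimes w_l ,
$$
where the $c_l$ are smooth and compactly supported in $U$, and no $w_l$ is parallel to $e_1$. To see this, take a fine partition of unity consisting of squares of smooth functions. On each piece, freeze the matrix, write it as a sum of rank-one positive matrices, and perturb the vectors slightly.

Add these terms to $\kappa a_0$ one at a time by (7), choosing $\xi_l\perp w_l$ with $\xi_l\cdot e_1\ne0$. At every stage the matrix is at least $\kappa a_0$, so the condition $A>0$ holds. Thus $a$ is a uniform limit of good matrices. ∎

Lemmas 1 and 5 prove the Theorem.

We return to oscillators. Let $\mathcal C$ be a smooth simple closed curve on which $F\ne0$. Let $U$ be a thin tube around it, with smooth coordinates $(\theta,y)$, where $\theta\in\mathbb R/2\pi\mathbb Z$, $y\in\mathbb R^{n-1}$ and $|y|<5$. The curve $\mathcal C$ is $\{y=0\}$. By the mean frequency we mean the circulation of a fixed test form $\alpha$ with $\oint_{\mathcal C}\alpha=2\pi$.

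**Corollary 1.** *Assume either that $\Gamma$ has rank $n$, or that $n=2$ and $\mathcal C$ is a limit cycle attracting all points but one. Let $v(\theta,\sigma)$ and $\mathcal D(\theta,\sigma)>0$ be any smooth functions, and consider the phase model on $\mathcal C$ given by*
$$
d\theta=v(\theta,\sigma)\,dt+\sqrt{2\mathcal D(\theta,\sigma)}\,dB. \tag{12}
$$
*There are admissible $h_m$, satisfying property 1 of the Theorem, for which the solutions of (2) started on $\mathcal C$ converge in law to those of (12). All stationary laws of (2), and their mean frequencies, converge to those of (12). Each convergence is uniform in $\sigma\in\Sigma$.*

*Proof.* Let $L_0$ be the generator of (1), and let $L_1=\mathcal D\,\partial_\theta^2+v\,\partial_\theta-y\cdot\nabla_y$. Choose a smooth $\zeta_1$, with values in $[0,1]$, that equals one on $\{|y|\le1\}$ and is supported in $\{|y|<3\}$. Choose a smooth $\zeta_2\ge0$ that is positive exactly on the shell $\{1<|y|<4\}$. Then
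$$
L=\zeta_1L_1+(1-\zeta_1)L_0+\zeta_2\Delta
$$
is the generator of a model. On $\{|y|\le1\}$, the phase obeys (12) and $y$ decays exponentially. By the Theorem, it suffices to show that the only stationary law of this model is that of (12).

Let $\mu$ be an ergodic stationary law. Its support is closed, and by the Feller property, paths started in the support stay there. Until it enters $\{|y|<4\}$, the process follows (1), and it enters this set with positive probability from every point. For $\Gamma$ of rank $n$ this follows from ellipticity. In the planar case, solutions of (1) track deterministic orbits with positive probability, and noise moves the process off the one exceptional point.

The support therefore meets $\{|y|<4\}$. If it meets the shell, where $L$ is elliptic, then it contains a whole component of the shell, and hence a point with $|y|=1$. In all cases it contains a point with $|y|\le1$, and so it meets $\{|y|<1\}$. This open set is forward invariant and has positive measure, so by ergodicity it has measure one. Since $y$ decays, $\mu$ is carried by $\mathcal C$. The nondegenerate diffusion (12) has only one stationary law. Finally, $\alpha-d\theta$ is exact on $U$, so the circulation of $\alpha$ is the mean frequency of (12). ∎

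The effects reported in [5] correspond to particular choices in (12). With $v=\Omega(\sigma)$, the mean frequency approximates any continuous function on $\Sigma$. The oscillator can thus stop and reverse any finite number of times, near prescribed noise strengths, while its phase diffusivity is prescribed independently. With $v=-\sin j\theta$ and small $\mathcal D(\sigma)$, it switches among $j$ states, and the switching can become slower as the noise grows.

For noise of rank $n$, we may take $\mathcal C$ close to the limit cycle but disjoint from it. Then $F^{h_m}=F$ on a neighborhood of the cycle. Every quantity computed from the vector field near the cycle is unchanged, including the phase response curve and the local isochrons, while the behavior on $\Sigma$ remains arbitrary.

The arbitrary frequency response also occurs among polynomial systems. Let $n=2$, and measure frequency with a fixed compactly supported form $\alpha$ that equals the differential of the polar angle on $\{1/2<|x|<3/2\}$.

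**Corollary 2.** *Let $\Gamma\neq0$, let $\Omega$ be continuous on $\Sigma$, and let $\varepsilon>0$. There is a planar polynomial vector field $Q$ with one equilibrium and a hyperbolic counterclockwise limit cycle that attracts all other points, with the following property. For every $\sigma\in\Sigma$, every stationary solution of $dX=Q(X)\,dt+\sigma\Gamma\,dB$ has mean frequency within $\varepsilon$ of $\Omega(\sigma)$.*

*Proof.* Apply Corollary 1 to the Stuart–Landau field $F(x)=(1-|x|^2)x+(-x_2,x_1)$, with $v$ a smooth approximation of $\Omega$. This gives $G=F^h$ whose stationary mean frequencies are all within $\varepsilon/2$ of $\Omega$.

For large $R$ and $0<\eta<1$, choose a polynomial field $p$ within $\eta$ of $G$ in $C^1(\{|x|\le2R\})$. Put
$$
Q=p-\Big(\frac{|x|^2}{2R^2}\Big)^{j}x .
$$
For large $j$, the added term is smaller than $\eta$ in $C^1(\{|x|\le R\})$ and dominates $p$ on $\{|x|\ge2R\}$. It points inward everywhere. Hence $x\cdot Q\le C-|x|^2$, with $C$ independent of $R$ and $\eta$. If $R^2>C$, all orbits enter the disc $\{|x|\le R\}$ and remain there.

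On this disc, $G$ points inward at the boundary, and its only recurrent orbits are a hyperbolic source and a hyperbolic attracting cycle. By the Andronov–Pontryagin theorem [18], this phase portrait persists under small $C^1$ perturbations. Thus $Q$ has the stated phase portrait when $\eta$ is small.

Let $R\to\infty$ and $\eta\to0$, so that $Q\to G$ locally uniformly. The stationary laws for $Q$ have uniformly bounded second moments. As in Lemma 1, their limit points along any sequence $\sigma_m\to\sigma$ are stationary for $G$ at $\sigma$. Since $\alpha$ has compact support, the circulations converge along the same subsequences. The frequency error is therefore eventually less than $\varepsilon$ throughout $\Sigma$. ∎

We have shown that stopping, counter rotation and bistability are instances of a general flexibility. Away from equilibria and on a compact range of positive noise strengths, additive noise can approximate any smooth family of diffusions, even when the noiseless flow is fixed up to a Hölder-small smooth conjugacy. A prediction of moderate-noise behavior must therefore use finer information, such as bounds on the vector field and its derivatives in the variables that receive the noise. The fields constructed here are in general large and rapidly oscillating, and the Theorem does not decide the behavior of a particular model in its given variables.

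We have not estimated the size of these fields or the degree of the polynomials in Corollary 2. It would be interesting to know how many reversals are possible at a given size or degree. It is also natural to ask whether the dependence on the correlation time of colored noise [3] can be prescribed together with the dependence on its strength.

---

[1] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).

[2] K. Yoshimura and K. Arai, Phys. Rev. Lett. **101**, 154101 (2008).

[3] J. Teramae, H. Nakao, and G. B. Ermentrout, Phys. Rev. Lett. **102**, 194102 (2009).

[4] G. Giacomin, C. Poquet, and A. Shapira, J. Differential Equations **264**, 1019 (2018).

[5] J. M. Newby and M. A. Schwemmer, Phys. Rev. Lett. **112**, 114101 (2014); arXiv:1310.2227.

[6] M. A. Schwemmer and J. M. Newby, arXiv:1501.05688.

[7] Z. P. Adams, arXiv:2108.03728.

[8] S. Lifson and J. L. Jackson, J. Chem. Phys. **36**, 2410 (1962).

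[9] G. I. Taylor, Proc. R. Soc. London A **219**, 186 (1953).

[10] A. B. Duncan, S. Kalliadasis, G. A. Pavliotis, and M. Pradas, Phys. Rev. E **94**, 032107 (2016).

[11] P. Reimann, Phys. Rep. **361**, 57 (2002).

[12] M. Kostur and J. Łuczka, Phys. Rev. E **63**, 021101 (2001).

[13] M. Camar-Eddine and P. Seppecher, Math. Models Methods Appl. Sci. **12**, 1153 (2002).

[14] A. Bensoussan, J.-L. Lions, and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures* (North-Holland, 1978).

[15] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986).

[16] J. Nash, Ann. of Math. **60**, 383 (1954).

[17] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes* (Springer, 1979).

[18] A. Andronov and L. Pontryagin, Dokl. Akad. Nauk SSSR **14**, 247 (1937).
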